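# Beyond the Last Layer: Iterated Logarithms and Maximum Margins in Bayesian tanh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the large-deviation description of a wide Bayesian network, the posterior selects one kernel per hidden layer. We ask how a strong training signal is shared among these layers, and answer for deep tanh networks. When the labels are multiplied by $t$, the last hidden layer pays a rate of order $(\log t)^2$, the one before it $(\log\log t)^2$, and so on. The posterior clips the extreme labels, and every hidden kernel after the first collapses onto the two clipped classes. For binary labels, the MAP predictor approaches the sign of a maximum-margin vote of halfspaces. On linearly separable data it converges to the linear hard-margin classifier, whatever the depth.

## 1 Introduction

At infinite width, an untempered Bayesian neural network performs regression with a fixed kernel, the NNGP kernel. Papagiannouli, Trevisan and Zito [1] showed that, at the large-deviation scale, the posterior instead optimizes over predictors and hidden kernels together. They solve the resulting problem for linear networks with one input, where all hidden layers pay equally for a large output and depth makes the tails heavier. Their experiments with one hidden layer show that the tanh rate function has a different shape.

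These findings leave a question open: *when the activation saturates, how far into a deep network does kernel selection reach, and what does it select?*

We multiply the labels by a factor $t$ and follow the selected kernels as $t$ grows. A tanh neuron with pre-activation $s$ misses saturation by about $2e^{-2s}$. If the next layer must produce values of size $u$, it compensates with larger weights, at an extra cost of about $2u^2e^{-2s}$. Reaching $s$ costs about $s^2/2$, so the two costs balance at $s\approx\log u$. Each layer therefore passes down only the logarithm of the demand it receives.

A proof needs much more than leading-order estimates. The entire cost of a layer is smaller than the entropic correction two layers above it. We determine the cost of saturating a layer up to an additive constant, which lets us resolve the nonconvex variational problem one layer at a time.

*Contributions.* We obtain (i) an expansion of the prior and posterior rates, the latter uniform in depth and signal strength; (ii) the cost and speed of collapse of the selected kernels; (iii) the limiting predictor for binary labels.

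*Organization.* Section 2 sets up the variational problem, and Section 3 relates it to earlier work. Section 4 states the results, which Section 5 illustrates. The proofs are in the appendices.

## 2 A variational description of strong feature learning

Fix distinct training inputs $(x_i)_{i\in D}$ in $\mathbb R^d$ and a finite set $\mathcal X$ containing them and any test inputs. We identify $i$ with $x_i$. **Throughout, the label vector $y\in\mathbb R^D$ has at least one positive and one negative entry.** This holds for all centred, nonconstant labels.

The network is that of [1], with scalar output and $L-1\ge2$ hidden tanh layers of width $n$. The weights are Gaussian with variance one over the fan-in, and the biases are standard Gaussian. The output is divided by $\sqrt n$, and the quadratic loss is multiplied by $n$.

Put $\kappa^{(0)}(x,x')=x\cdot x'/d$ and $\bar x=(x/\sqrt d,1)$. For a kernel $\kappa$ on $\mathcal X$, let
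$$\bar\kappa=\kappa+\mathbf 1\mathbf 1^\top,\qquad \gamma_\kappa=\mathcal N(0,\bar\kappa),\qquad \|h\|_\kappa^2=h^\top\bar\kappa^+h,$$
with $\|h\|_\kappa=\infty$ outside the range of $\bar\kappa$. The term $\mathbf 1\mathbf 1^\top$ comes from the biases and is left implicit in [1].

The layer cost of [1, 2] is a Cramér transform. Since tanh is bounded and continuous, Sanov's theorem and the contraction principle [3] identify it with
$$J(\kappa'\mid\kappa)=\min\big\{\mathrm{KL}(\rho\mid\gamma_\kappa):\ \mathbb E_\rho[\tanh(z)\tanh(z)^\top]=\kappa'\big\}.\tag{2.1}$$
For labels $ty$, the posterior as $n\to\infty$ is governed by the minimizers of
$$\frac12\sum_{i\in D}(h(x_i)-ty_i)^2+\frac12\|h\|^2_{\kappa^{(L-1)}}+\sum_{\ell=1}^{L-1}J(\kappa^{(\ell)}\mid\kappa^{(\ell-1)});\tag{2.2}$$
see [1, Theorem 4.3]. Minimizers exist by compactness and lower semicontinuity. We write $\mathcal F_L(t)$ for the minimum and call any minimizer $(h^*,\kappa^{(1)},\dots,\kappa^{(L-1)})$ a *selected configuration*. Its layer costs are $J_\ell=J(\kappa^{(\ell)}\mid\kappa^{(\ell-1)})$.

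The scale of layer $\ell$ will be an iterated logarithm. With $\operatorname{Log}u=\max\{1,\log u\}$ and $t\ge1$, set
$$\theta_L=t,\qquad\theta_\ell=\operatorname{Log}\theta_{\ell+1}.$$

The labels enter through two clipping levels $\beta_\pm>0$, the unique solutions of
$$\sum_{i\in D}(\pm y_i-\beta_\pm)_+=\beta_\pm/2 .$$
Let $\hat y$ be $y$ clipped to $[-\beta_-,\beta_+]$, and let $\lambda=y-\hat y$. The *clipped classes* are $P_\pm=\{i:\pm\lambda_i>0\}$, and both are nonempty. Put $\epsilon_i=\operatorname{sign}y_i$ and
$$r=\frac{\beta_++\beta_-}2,\quad b=\frac{\beta_+-\beta_-}2,\quad V=\frac{|\lambda|^2+r^2+b^2}2,\quad \tau=t\,r^{1/2}(\beta_+\beta_-)^{1/4}.$$

Finally, define $\Psi_0=0$ and, for $u>0$,
$$\Psi_{j+1}(u)=\min_{s\ge1}G_j(u,s),\qquad G_j(u,s)=2u^2e^{-2s}+\frac{s^2}2+\log s+\Psi_j(s).\tag{2.3}$$
This recursion encodes the balance described in the introduction. The additional term $\log s$ is entropic.

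## 3 Interpretation and connections with earlier work

*Emergent complexity.* The prior rate is interpreted in [1] as a complexity penalty. For deep tanh networks and large outputs, we find that its leading term depends only on the largest and smallest value of the predictor. The positions of the inputs enter only at order $\theta_2^2$ and below. Nevertheless, these small terms decide the prediction at test points.

*Large deviations and adaptive kernels.* The underlying large-deviation principle is due to Macci, Pacchiarotti and Torrisi [2], with extensions in [4, 5, 6]. A sum of layerwise relative entropies also appears in the deep kernel machines of Yang et al. [7]. Our parameter $t$ corresponds to the richness parameter $\gamma_0$ of Lauditi, Bordelon and Pehlevan [8], who solve the linear case exactly and treat nonlinear cases numerically. We know of no earlier solution of the limit $t\to\infty$ for deep saturating networks.

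*Neural collapse.* Convergence of features to one point per class was observed in [9], and it is optimal in a deep ReLU model with two classes and unconstrained features [10]. Among Bayesian results, [11] gives a closed-form law for deep linear networks. Van Meegen and Sompolinsky [12] find redundant class codes in sigmoidal networks by methods of statistical physics. Here collapse is proved for a nonlinear network with arbitrary inputs, with explicit speeds.

*Margins.* Maximum-margin limits are known for exponential-type losses in boosting [13], linear classification [14] and two-layer homogeneous networks [15]. Our loss is quadratic, and the exponential tail comes from the activation. The norm we use for votes is a version of the classical variation with respect to halfspaces, whose relation to sigmoidal networks is also classical [16].

## 4 Fixed Kernels and Deep tanh Networks

**Fixed kernels and linear networks.** If the kernels are frozen at their NNGP values, every $J_\ell$ vanishes and $h^*/t$ does not depend on $t$. In the linear model of [1, Appendix C], an output of size $t$ costs every hidden layer the same amount, of order $t^{2/L}$.

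**Deep tanh networks.** We begin with the prior and then condition on the data.

*Prior rate.* Let $I^{(L)}_{\rm prior}(h)$ be the minimum over the kernels of the last two terms of (2.2).

**Proposition 4.1 (Prior rate at large outputs).** *Fix $L\ge3$ and $h\in\mathbb R^{\mathcal X}$ with $\beta_+:=\max h>0$ and $\beta_-:=-\min h>0$. Define $\tau$ from these levels. As $t\to\infty$,*
$$I^{(L)}_{\rm prior}(th)=\frac{\beta_+^2+\beta_-^2}4\,t^2+\Psi_{L-2}(\tau)+O(\theta_2^2).$$

Beyond two hidden layers, depth therefore has no effect on the leading tail.

*Posterior rate.* The next result is non-asymptotic.

**Theorem 4.2 (Reach of kernel selection).** *There is a constant $C$, depending only on the training set, such that for all $L\ge3$ and $t\ge1$,*
$$-CL\le\mathcal F_L(t)-Vt^2-\Psi_{L-2}(\tau)\le C(L+\theta_2^2).$$
*Moreover, every selected configuration satisfies*
$$J_1+\dots+J_\ell\le C(L+\theta_\ell^2),\qquad2\le\ell\le L-1.$$

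Let $\log^*t$ be the number of applications of $\operatorname{Log}$ that bring $t$ to $1$. Then $\theta_\ell=1$ for $\ell\le L-\log^*t$. Outside its last $\log^*t$ layers, a deep network thus spends $O(L)$ in total, however strong the signal.

*Kernel selection.* For $p\in P_+$ and $q\in P_-$, define the *defect*
$$\delta_\ell(p,q)=1-\tfrac14\big(\kappa^{(\ell)}_{pp}+\kappa^{(\ell)}_{qq}-2\kappa^{(\ell)}_{pq}\big)\in[0,1].$$
It is small exactly when most neurons of layer $\ell$ saturate with opposite signs on the two inputs.

**Theorem 4.3 (Iterated-logarithm law).** *Fix $L\ge3$ and let $t\to\infty$. For any selected configurations:*

1. *$h^*(x_i)=t\hat y_i+O(\theta_2)$ for $i\in D$.*
2. *$\kappa^{(\ell)}_{ij}\to\epsilon_i\epsilon_j$ for $i,j\in P_+\cup P_-$ and $2\le\ell\le L-1$.*
3. *$J_2\asymp\theta_2^2$. For $3\le\ell\le L-1$, $p\in P_+$ and $q\in P_-$,*
$$J_\ell\sim\frac{\theta_\ell^2}2,\qquad\delta_\ell(p,q)\asymp\frac{\theta_\ell}{\theta_{\ell+1}^2}.$$
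*For $3\le\ell\le L-2$, the last relation holds with $\sim$ in place of $\asymp$.*

*MAP prediction.* Suppose now that $y$ takes exactly two values, so that $P_+\cup P_-=D$. Call $F\in\mathbb R^{\mathcal X}$ *feasible* if $\epsilon_iF(x_i)\ge1$ for all $i\in D$. Let $\mathcal H\subset\{\pm1\}^{\mathcal X}$ be the set of halfspace patterns $x\mapsto\operatorname{sign}(w\cdot\bar x)$, and put
$$\|F\|_{\mathcal H}^2=\min\{c^2+\alpha^2:F=c\mathbf 1+\alpha g,\ g\in\operatorname{conv}\mathcal H\},\qquad\Gamma=\min_{F\text{ feasible}}\|F\|_{\mathcal H}^2.$$
We call a minimizer a *maximum-margin vote*. Sweeping a generic hyperplane across $\mathcal X$ shows that $\mathcal H$ spans $\mathbb R^{\mathcal X}$, so $\Gamma<\infty$.

If the classes are linearly separable, then $\Gamma=1$. In that case let $w_*$ be the shortest vector with $\epsilon_i\,w_*\cdot\bar x_i\ge1$ for all $i$. This is the hard-margin support vector machine with penalized intercept.

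**Theorem 4.4 (Maximum-margin limit).** *Fix $L\ge3$, let $y$ take two values, and consider any selected configurations as $t\to\infty$.*

1. *We have $J_2\sim\Gamma\theta_2^2/2$. Every sequence $t\to\infty$ has a subsequence along which, for some maximum-margin vote $F$,*
$$h^*(x)/t\to\pm\beta_\pm\qquad\text{whenever }\pm F(x)>0.$$
2. *If the classes are linearly separable, then $J_1\sim|w_*|^2\theta_1^2/2$ and, without passing to a subsequence,*
$$h^*(x)/t\to\pm\beta_\pm\qquad\text{whenever }\pm w_*\cdot\bar x>0.$$

## 5 Worked Examples

**A step function.** Take the inputs $-3,\dots,2$ used in [1], with label $1$ for $x\ge0$ and $-1$ otherwise. Then $\beta_\pm=6/7$ and $w_*=(2,1)$. With three hidden layers,
$$J_3\sim\tfrac12(\log t)^2,\qquad J_2\sim\tfrac12(\log\log t)^2,\qquad J_1\sim\tfrac52(\log\log\log t)^2.$$
For every $L\ge3$ and $x\ne-1/2$, we have $h^*(x)/t\to\frac67\operatorname{sign}(2x+1)$.

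**A linear target.** For $y_i=x_i\in\{-2,\dots,2\}$, the limiting fit is $\hat y=(-\frac43,-1,0,1,\frac43)$. The clipped classes are the two endpoints. Although the target is linear, the kernels collapse on these points as they would in a classification problem.

## 6 Conclusion

Saturation divides the cost of feature learning very unevenly, with one more logarithm for each layer below the output. The limit theorems require $\theta_2$ or $\theta_1$ to be large, so in deep networks they concern tower-sized signals. At moderate $t$, Theorem 4.2 is the relevant statement.

We have not treated labels of one sign, or test predictions for non-binary labels. For non-separable data, the order of $J_1$ and the choice among maximum-margin votes also remain open.

## A Tools for saturated layers

We use two standard facts. The first is the Donsker–Varadhan inequality
$$\mathrm{KL}(\rho\mid\gamma)\ge\mathbb E_\rho f-\log\mathbb E_\gamma e^f.\tag{A.1}$$
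The second is that, if $\kappa=\mathbb E[\phi\phi^\top]$, then
$$\|h\|_\kappa^2=\min\{c^2+\mathbb E\alpha^2:\ h=c\mathbf 1+\mathbb E[\alpha\phi]\},\tag{A.2}$$
where $\alpha$ ranges over scalar random variables.

**Lemma A.1 (The scalar recursion).** *Let $s_*$ minimize $G_j(u,\cdot)$ on $[1,\infty)$, and put $a=4u^2e^{-2s_*}$.*

*(a) We have $a\le s_*+3$, and $a\ge s_*$ if $s_*>1$. Hence $ue^{-2s_*}\le\frac12$ and $s_*\le\operatorname{Log}u+1$. As $u\to\infty$, $a\sim s_*\sim\log u$.*

*(b) For $s=s_*+w\ge1$,*
$$G_j(u,s)-\Psi_{j+1}(u)\ge\tfrac a2(e^{-2w}-1+2w)+\tfrac12w^2-6|w|.$$

*(c) $\Psi_j(u)\le j+\frac12\operatorname{Log}^2u+3\operatorname{Log}u$.*

*(d) Suppose that $m\ge0$, $s_L=\tau$ and $0<s_\ell\le\operatorname{Log}s_{\ell+1}+m$ for $2\le\ell<L$. Then $s_\ell\le K\theta_\ell$ for $2\le\ell\le L$, where $K=\max\{2m+2,\tau/t\}$.*

*Proof.* Each $\Psi_j$ is nondecreasing and locally Lipschitz. We show by induction that it is $2$-Lipschitz. If this holds for $j$, then $\log s+\Psi_j(s)$ has slopes in $[0,3]$ on $[1,\infty)$. One-sided variations at $s_*$ give the two bounds on $a$. The upper right derivative of $\Psi_{j+1}$ at $u$ is then at most
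$$4ue^{-2s_*}=2e^{-s_*}\sqrt a\le2e^{-s_*}\sqrt{s_*+3}\le4/e<2.$$
This closes the induction, and the rest of (a) follows.

The difference in (b) is at least
$$\tfrac a2(e^{-2w}-1+2w)+(s_*-a)w+\tfrac12w^2-3|w|.$$
By (a), $(s_*-a)w\ge-3|w|$, since $w<0$ forces $s_*>1$.

For (c), the choice $s=1$ gives $\Psi_j(1)\le j$. Now take $s=\operatorname{Log}u$ in (2.3) and use the Lipschitz bound.

For (d), downward induction gives $s_\ell\le\theta_\ell+\log K+m\le K\theta_\ell$. ∎

For distinct inputs $p,q$, a weight $\pi\in(0,1)$ and $\bar\pi=1-\pi$, put
$$A(z)=\pi\tanh z_p-\bar\pi\tanh z_q,\qquad g_\pi=1-A^2.$$
When $A\ge0$,
$$\frac{2\pi}{1+e^{2z_p}}+\frac{2\bar\pi}{1+e^{-2z_q}}=1-A\le g_\pi.\tag{A.3}$$
Define the *saturation* of a law $\rho$ as the least $s\ge1$ such that $8\sqrt{\pi\bar\pi}\,e^{-2s}\le\mathbb E_\rho g_\pi$. Equality holds if $s>1$.

**Lemma A.2 (Lower bound for one layer).** *Let $\kappa$ have diagonal at most $1$ and defect $\delta$ at $(p,q)$. If $\rho$ has saturation $s$, then*
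$$\mathrm{KL}(\rho\mid\gamma_\kappa)\ge\tfrac12(1+\delta)s^2+\log s-C_\pi.$$

*Proof.* Since $\mathrm{KL}\ge0$, we may assume that $s$ exceeds a constant depending on $\pi$. Put $k=1+\delta\in[1,2]$ and $\mu=ks/(2\mathbb E_\rho g_\pi)$. By (A.1), it suffices to show that
$$\mathbb E_{\gamma_\kappa}e^{-\mu g_\pi}\le Cs^{-1}e^{-ks^2/2-ks/2}.\tag{A.4}$$
The region $\mu g_\pi>3s^2$ contributes at most $e^{-3s^2}$, which satisfies this bound. By symmetry, it remains to treat $E=\{\mu g_\pi\le3s^2,\ A\ge0\}$.

On $E$ we have $g_\pi\le24se^{-2s}$. By (A.3), both $e^{-2z_p}$ and $e^{2z_q}$ are $O(se^{-2s})$. Set
$$U=\frac{z_p-z_q}2,\qquad B=\frac{z_p+z_q}2-\frac14\log\frac\pi{\bar\pi},\qquad v=U-s-\frac12\log\cosh2B.$$
On $E$ we then have $U\ge1$ and
$$g_\pi=8\sqrt{\pi\bar\pi}\,e^{-2U}\cosh(2B)\,\big(1+O(se^{-2s})\big).$$
As $\mu g_\pi\le3s^2$, this gives $\mu g_\pi\ge\frac{ks}2e^{-2v}-1$.

Under $\gamma_\kappa$, the variable $U$ is centred with variance $1-\delta$. If $\delta=1$, then $E$ is null. Otherwise, $B$ has conditional variance at least $1$ given $U$, because of the bias. Since $(1-\delta)^{-1}=k+\delta^2/(1-\delta)$, the joint density on $\{U\ge1\}$ is at most
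$$(1-\delta)^{-1/2}e^{-\delta^2/(2(1-\delta))}\,e^{-kU^2/2}\le Ce^{-kU^2/2}.$$

Finally, $U^2\ge s^2+2s(U-s)$ gives
$$\frac k2U^2+\frac{ks}2e^{-2v}\ge\frac{ks^2}2+\frac{ks}2+\frac s2\big[(e^{-2v}-1+2v)+\log\cosh2B\big].$$
The map $(U,B)\mapsto(v,B)$ has Jacobian one. Each function in the bracket is at least a constant times $\min\{x^2,|x|\}$ in its variable $x$. Each of the two integrations therefore contributes $O(s^{-1/2})$, which proves (A.4). ∎

For the matching construction, let $S=\{i:\hat y_i\in\{\beta_+,-\beta_-\}\}$ and $M=D\setminus S$. Say that a law on $\mathbb R^D$ has *margin* $s$ if

- $\mathbb E e^{-2\epsilon_iz_i}\le e^{-2s}$ for all $i\in S$, and
- $z_M$ is standard Gaussian and independent of $z_S$.

**Lemma A.3 (Upper bound for one layer).** *Let $\rho$ have margin $s\ge1$ and kernel $\kappa=\mathbb E_\rho[\tanh(z)\tanh(z)^\top]$. Let $u\ge1$ satisfy $ue^{-2s}\le\frac12$. Then some law $\rho'$ of margin $u$ satisfies*
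$$\mathrm{KL}(\rho'\mid\gamma_\kappa)\le\tfrac12u^2+\log u+2u^2e^{-2s}+C.$$
*The bound persists, with a larger $C$, if $\rho'$ is translated by a bounded vector that is constant on $S$.*

*Proof.* Let $\phi=\tanh(z_S)$ under $\rho$. Since $0\le1-\tanh x\le\min\{2,2e^{-2x}\}$,
$$\epsilon_i\mathbb E\phi_i\ge1-2e^{-2s},\qquad\operatorname{Var}\phi_i\le\mathbb E(1-\epsilon_i\phi_i)^2\le4e^{-2s}\le2/u.$$
Also $\kappa_{SM}=0$ and $\kappa_{MM}=v_0\operatorname{Id}$, for an absolute constant $v_0>0$.

We can therefore generate $\gamma_\kappa$ as follows. Take independent $\xi,\omega\sim\mathcal N(0,1)$ and $\zeta\sim\mathcal N(0,\operatorname{Cov}\phi)$. Set $z_S=\xi\,\mathbb E\phi+\omega\mathbf 1+\zeta$, and draw $z_M$ from $\mathcal N(\omega\mathbf 1,v_0\operatorname{Id})$.

To define $\rho'$, keep the law of $\zeta$ and take, independently,
$$\xi\sim\mathcal N(\xi_0,1/u),\quad\omega\sim\mathcal N(0,1/u),\quad z_M\sim\mathcal N(0,\operatorname{Id}),\qquad\xi_0=\frac{u+4/u}{1-2e^{-2s}}.$$
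For $i\in S$, the Gaussian variable $\epsilon_iz_i$ has mean at least $u+4/u$ and variance at most $4/u$. Hence $\rho'$ has margin $u$.

The chain rule and data processing bound the relative entropy by $\xi_0^2/2+\log u+C$. Moreover,
$$\xi_0^2\le(u^2+24)(1+4e^{-2s}+Ce^{-4s})\le u^2+4u^2e^{-2s}+C.$$
The translation is obtained by shifting the means of $\omega$ and $z_M$, at bounded cost. ∎

## B Proofs of the main statements

Constants $C$ depend only on the training set. Asymptotic notation refers to $t\to\infty$ with $L$ fixed.

### B.1 Upper bounds on the posterior rate

It suffices to construct laws on $\mathbb R^D$. Indeed, adjoining the test coordinates with their conditional Gaussian law preserves relative entropy, and $h$ extends to $\mathcal X$ with the same norm.

Put $u_L=\tau$, and let $u_\ell$ minimize $G_{\ell-2}(u_{\ell+1},\cdot)$ for $\ell=L-1,\dots,2$. Then
$$\sum_{\ell=2}^{L-1}\Big(2u_{\ell+1}^2e^{-2u_\ell}+\tfrac12u_\ell^2+\log u_\ell\Big)=\Psi_{L-2}(\tau).$$
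Lemma A.1 gives $u_{\ell+1}e^{-2u_\ell}\le\frac12$, $u_2\le C\theta_2$ and $u_2\sim\theta_2$.

Suppose that the first two layers have been chosen and that the second has margin $u_2$. Lemma A.3 successively produces laws of margins $u_3,\dots,u_{L-1}$. Translate the last law by $b_0=\frac14\log(\beta_+/\beta_-)$ on $S$. On $M$, translate it by the fixed amounts for which $\mathbb E\tanh z_i=(\hat y_i-b)/r\in(-1,1)$. Under this law, set
$$h=t\,(b\mathbf 1+r\,\mathbb E\tanh z),\qquad\eta_i=1-\epsilon_i\mathbb E\tanh z_i\quad(i\in S).$$

By (A.2), $\|h\|_{\kappa^{(L-1)}}^2\le t^2(b^2+r^2)$. The residual vanishes on $M$ and has modulus $t(|\lambda_i|+r\eta_i)$ on $S$. Since $\eta_i\le2e^{-2u_{L-1}-2\epsilon_ib_0}$,
$$t^2r\sum_{i\in S}|\lambda_i|\eta_i\le2\tau^2e^{-2u_{L-1}},\qquad t^2\eta_i^2\le C.\tag{B.1}$$
Let $W$ be the total relative entropy of the first two layers, including the translation when $L=3$. Summing all costs gives
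$$\mathcal F_L(t)-Vt^2-\Psi_{L-2}(\tau)\le W-\tfrac12u_2^2-\log u_2+CL.\tag{B.2}$$
We choose the first two layers in three ways.

*General labels.* Give the first layer its prior law. Its kernel is positive definite: a vector orthogonal to $(\tanh(w\cdot\bar x_i))_i$ for all $w$ is, by scaling $w$, orthogonal to every halfspace pattern. Give the second layer identity covariance, with mean $(u_2+1)\epsilon_i$ on $S$ and zero on $M$. This law has margin $u_2$, and $W\le C\theta_2^2$.

*Binary labels.* Write a maximum-margin vote as $c\mathbf 1+\alpha g$, with $c^2+\alpha^2=\Gamma$ and $g(x)=\sum_kp_k\operatorname{sign}(w_k\cdot\bar x)$. Normalize so that $|w_k\cdot\bar x_i|\ge1$. Draw the first-layer weights from the mixture $\sum_kp_k\,\mathcal N((\log u_2)w_k,\operatorname{Id})$. This costs $O(\log^2u_2)$, and the features $\phi_i=\tanh(w\cdot\bar x_i)$ satisfy $\mathbb E\phi=g+O(u_2^{-2})$.

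For the second layer, shift $\gamma_{\kappa^{(1)}}$ by $(u_2+3)(c\mathbf 1+\alpha\,\mathbb E\phi)$. Its coordinate variances are at most $2$, so it has margin $u_2$ for large $t$. By (A.2), $W\le(\Gamma+o(1))\theta_2^2/2$.

*Separable binary labels.* Draw the first-layer weights from $\mathcal N((\log u_2+\max_i|\bar x_i|^2)w_*,\operatorname{Id})$. The resulting law has margin $\log u_2$. For large $t$, Lemma A.3 supplies the second layer, and
$$W\le\tfrac12u_2^2+\log u_2+\tfrac12(|w_*|^2+o(1))\theta_1^2.$$

### B.2 A lower bound that retains its error terms

Fix a selected configuration, and let $\rho_\ell$ attain (2.1) in layer $\ell$. Extend $\lambda$ by zero to $\mathcal X$, and abbreviate $\kappa=\kappa^{(L-1)}$. The definition of the clipping levels gives
$$|\lambda|_1=r,\qquad\lambda\cdot\mathbf 1=b,\qquad\lambda\cdot\hat y=r^2+b^2.$$
Completing both squares shows that the first two terms of (2.2) sum to
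$$Vt^2+\frac{t^2}2(r^2-\lambda^\top\kappa\lambda)+Q,\qquad Q=\frac12|h^*_D-t\hat y|^2+\frac12\|h^*-t\bar\kappa\lambda\|_\kappa^2.\tag{B.3}$$

Let $\mathbf E$ denote the average over $(p,q)\in P_+\times P_-$ with the positive weights $4|\lambda_p\lambda_q|/(\beta_+\beta_-)$. For each pair, let $s_\ell$ be the saturation of $\rho_\ell$. Here we use $\pi=\frac12$ for $\ell\le L-2$ and $\pi=\beta_+/(2r)$ for $\ell=L-1$. Put $s_L=\tau$.

With the latter value of $\pi$, we have $\lambda=r\,\mathbf E[\pi e_p-\bar\pi e_q]$. Jensen's inequality gives
$$\frac{t^2}2(r^2-\lambda^\top\kappa\lambda)\ge\frac{t^2r^2}2\,\mathbf E\,\mathbb E_{\rho_{L-1}}g_\pi\ge\mathbf E\big[2s_L^2e^{-2s_{L-1}}\big].$$
For $\ell\le L-2$ we have $\delta_\ell=\mathbb E_{\rho_\ell}g_{1/2}\ge4e^{-2s_\ell}$. Lemma A.2 therefore yields, for every pair,
$$J_k\ge\tfrac12s_k^2+\log s_k+2s_k^2e^{-2s_{k-1}}-C_0,\qquad2\le k\le L-1.\tag{B.4}$$

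Define
$$\Delta_k=G_{k-2}(s_{k+1},s_k)-\Psi_{k-1}(s_{k+1})\ge0,\qquad R=\mathcal F_L(t)-Vt^2-\Psi_{L-2}(\tau)+C_0L.$$
Apply (B.4) for $k>\ell$, average over pairs, and telescope using
$$2s_{k+1}^2e^{-2s_k}+\tfrac12s_k^2+\log s_k=\Delta_k+\Psi_{k-1}(s_{k+1})-\Psi_{k-2}(s_k).$$
For every $1\le\ell\le L-1$, we obtain
$$Q+\sum_{k\le\ell}J_k+\mathbf E\Big[2s_{\ell+1}^2e^{-2s_\ell}+\sum_{k=\ell+1}^{L-1}\Delta_k\Big]\le R+\mathbf E\,\Psi_{\ell-1}(s_{\ell+1}).\tag{B.5}$$
By Section B.1,
$$R\le\begin{cases}C(L+\theta_2^2)&\text{always},\\ \frac12(\Gamma-1+o(1))\theta_2^2&\text{for binary labels},\\ \frac12(|w_*|^2+o(1))\theta_1^2&\text{for separable binary labels}.\end{cases}\tag{B.6}$$

### B.3 Proofs of Theorem 4.2 and Proposition 4.1

*Theorem 4.2.* Taking $\ell=1$ in (B.5) gives $R\ge0$. Together with (B.6), this proves the first assertion.

The same choice gives $\Delta_k\le CR$ for every pair. By Lemma A.1(a,b),
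$$s_k\le\operatorname{Log}s_{k+1}+C\sqrt{1+R},\qquad 2\le k\le L-1.$$
Part (d) then gives $s_k\le C\sqrt{1+R}\,\theta_k$. By part (c), the right side of (B.5) is at most $C(L+R+\theta_\ell^2)$. Since $\theta_2\le\theta_\ell$ for $\ell\ge2$, the second assertion follows. ∎

*Proposition 4.1.* Take $D=\mathcal X$. Choose $p$ maximizing $h$ and $q$ minimizing $h$, and put
$$y=h+\tfrac12\beta_+e_p-\tfrac12\beta_-e_q.$$
The clipping levels of $y$ are $\beta_\pm$, and $\hat y=h$. The lower bound follows from Theorem 4.2 and $I^{(L)}_{\rm prior}(th)\ge\mathcal F_L(t)-t^2|\lambda|^2/2$.

For the upper bound, use the general construction of Section B.1. From the second layer on, it is invariant under sign-preserving permutations of $S$. Thus $\eta_i$ takes just two values $\eta_\pm$, according to the sign $\epsilon_i$. Replace $r$ and $b$ by
$$r'=\frac r{1-(\eta_++\eta_-)/2},\qquad b'=b+\frac{r'(\eta_+-\eta_-)}2.$$
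Choose the translation on $M$ so that $\mathbb E\tanh z_i=(h_i-b')/r'$. It remains bounded as $t\to\infty$. The output is now exactly $th$, and
$$r'^2+b'^2=r^2+b^2+r(\beta_+\eta_++\beta_-\eta_-)+O(\eta_+^2+\eta_-^2).$$
By (B.1), the output layer costs at most $t^2(r^2+b^2)/2+2\tau^2e^{-2u_{L-1}}+C$. Adding the hidden costs proves the claim. ∎

### B.4 Proof of Theorem 4.3

Part 1 follows from $Q\le R=O(\theta_2^2)$.

For $3\le k\le L-1$ we have $\Delta_k=O(\theta_2^2)=o(\theta_k)$. Suppose that $s_{k+1}\asymp\theta_{k+1}$, which holds for $k=L-1$. Lemma A.1(a,b) then forces $s_k$ to lie within $o(1)$ of a minimizer of $G_{k-2}(s_{k+1},\cdot)$. By downward induction,
$$s_k\sim\theta_k,\qquad4e^{-2s_k}\sim\theta_k/s_{k+1}^2,\qquad3\le k\le L-1.$$
This gives the defects for $k\le L-2$. For the last layer, note that
$$\mathbb E g_\pi=\pi^2(1-\kappa_{pp})+2\pi\bar\pi(1+\kappa_{pq})+\bar\pi^2(1-\kappa_{qq}).\tag{B.7}$$
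All three terms are nonnegative, so $\mathbb Eg_\pi\asymp\mathbb Eg_{1/2}=\delta_{L-1}$.

Next, (B.5) with $\ell=2$ gives $s_3^2e^{-2s_2}=O(\theta_2^2)$. Hence, for every pair,
$$s_\ell\ge(1-o(1))\theta_\ell,\qquad2\le\ell\le L-1.\tag{B.8}$$
By (B.7), in these layers $\kappa_{pp},\kappa_{qq}\to1$ and $\kappa_{pq}\to-1$. The feature vectors of any two oppositely clipped inputs thus become opposite unit vectors, which proves part 2.

Finally, (B.5) and Lemma A.1(c) give
$$J_\ell\le R+(\tfrac12+o(1))\theta_\ell^2,\qquad\ell\ge2,\tag{B.9}$$
while (B.4) and (B.8) give $J_\ell\ge(\frac12-o(1))\theta_\ell^2$. Since $R=O(\theta_2^2)$, part 3 follows. ∎

### B.5 Proof of Theorem 4.4

Let $\ell_0=2$ for part 1 and $\ell_0=1$ for part 2. We consider the layers $\ell\ge\ell_0$. Put $A_1=|w_*|^2$, $A_2=\Gamma$ and $A_\ell=1$ for $\ell\ge3$. By (B.5), (B.6) and (B.9),
$$\limsup 2J_\ell/\theta_\ell^2\le A_\ell.$$
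In the separable case, (B.5) also gives $s_2^2e^{-2s_1}=O(\theta_1^2)$. So (B.8) holds for all $\ell\ge\ell_0$.

*Rescaled neurons are feasible.* Fix $\eta\in(0,1)$. By (B.8) and Markov's inequality, with $\rho_\ell$-probability tending to one we have $g_\pi\le e^{-2(1-\eta)\theta_\ell}$ for all pairs. By (A.3), applied to $z$ or $-z$, the numbers $\epsilon_iz_i$, $i\in D$, then have a common sign and modulus at least $(1-\eta)\theta_\ell-C$. Fix $p_0\in P_+$ and let $\varsigma=\operatorname{sign}z_{p_0}$. Every weak limit of the law of $\varsigma z/\theta_\ell$ is therefore supported on feasible vectors.

*Their norm is bounded above.* Under $\gamma_\kappa$, the variable $\|z\|_\kappa^2$ is chi-squared with at most $|\mathcal X|$ degrees of freedom. By (A.1),
$$(1-\eta)\,\mathbb E_{\rho_\ell}\|z\|^2_{\kappa^{(\ell-1)}}\le2J_\ell+|\mathcal X|\log(1/\eta).$$
In particular, the rescaled laws are tight. Pass to a subsequence along which they converge to laws $\nu_\ell$, and all kernels converge to limits $\kappa_\infty^{(\ell)}$. The norm is jointly lower semicontinuous in the kernel and the vector, so
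$$\int\|F\|^2_{\kappa_\infty^{(\ell-1)}}\,d\nu_\ell(F)\le\liminf2J_\ell/\theta_\ell^2\le A_\ell.\tag{B.10}$$

*No feasible vector has smaller norm.* We check that $\|F\|^2_{\kappa_\infty^{(\ell-1)}}\ge A_\ell$ for every feasible $F$.

- For $\ell=1$, this is the definition of $w_*$.
- For $\ell\ge3$, the diagonal of the kernel is at most one, so $2\le F_p-F_q\le2\|F\|_{\kappa_\infty^{(\ell-1)}}$.
- For $\ell=2$, write $\tanh u=\mathbb E\operatorname{sign}(u-T)$, where $T$ has distribution function $(1+\tanh)/2$. Every first-layer feature vector thus lies in $\operatorname{conv}\mathcal H$. By compactness, $\kappa_\infty^{(1)}=\mathbb E[\phi\phi^\top]$ for some random $\phi\in\operatorname{conv}\mathcal H$. Since $\mathcal H=-\mathcal H$, we have $\mathbb E[\alpha\phi]\in\mathbb E|\alpha|\cdot\operatorname{conv}\mathcal H$. Hence (A.2) gives $\|F\|^2_{\kappa_\infty^{(1)}}\ge\|F\|^2_{\mathcal H}\ge\Gamma$.

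Equality therefore holds in (B.10). As the original sequence was arbitrary, this proves the asymptotics of $J_2$ and $J_1$. By strict convexity, $\nu_\ell$ is the point mass at the unique feasible vector $F_\ell$ of minimal norm. Moreover, $F_2$ is a maximum-margin vote, and in the separable case $F_1(x)=w_*\cdot\bar x$.

*Higher layers copy the classifier.* Let $\mathcal X'=\{F_{\ell_0}\ne0\}\supseteq D$, and put $\chi=\operatorname{sign}F_{\ell_0}$ on $\mathcal X'$. Since $\theta_{\ell_0}\to\infty$, we have $\kappa_\infty^{(\ell_0)}=\chi\chi^\top$ on $\mathcal X'$.

Suppose that $\ell>\ell_0$ and $\kappa_\infty^{(\ell-1)}=\chi\chi^\top$ on $\mathcal X'$. Here $A_\ell=1$, so on $\mathcal X'$ we can write $F_\ell=\alpha\chi+c\mathbf 1$ with $\alpha^2+c^2\le1$. Feasibility gives $\alpha\pm c\ge1$, which forces $\alpha=1$ and $c=0$. Thus $\kappa_\infty^{(\ell)}=\chi\chi^\top$ on $\mathcal X'$, and by induction this holds for $\ell=L-1$.

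Finally, $Q=o(t^2)$ in (B.3). For $x\in\mathcal X'$, it follows that
$$\frac{h^*(x)}t=b+(\kappa^{(L-1)}\lambda)(x)+o(1)\longrightarrow b+r\chi(x),$$
which equals $\pm\beta_\pm$ when $\chi(x)=\pm1$. In the separable case $\chi$ does not depend on the subsequence, so the full limit exists. ∎
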